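\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumitem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\D}{\operatorname{D}\!}
\newcommand{\sJ}{\mathscr{J}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\bH}{\overline{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ver}{\mathsf{v}}
\newcommand{\eps}{\varepsilon}

\title{Globally Passive Polynomial Immersions of\\ Port-Hamiltonian Systems with Noetherian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Itani, Schaller, Worthmann and Faulwasser lift port-Hamiltonian (pH) systems with a rational Hamiltonian to polynomial systems. Their lifted dissipation matrix is in general indefinite, and passivity is guaranteed only on the image of the lifting. We determine when the target can be a polynomial pH system on its entire state space. The data, including the Hamiltonian, may be any Noetherian functions on a connected domain, and the energy is preserved up to an arbitrarily small constant. A lifting to such a target that transports the interconnection and dissipation matrices exists if and only if the dissipation matrix is \emph{robustly} positive semidefinite. The lifted Hamiltonian, input, interconnection and dissipation matrices can then be given degrees at most $2$, $2$, $3$ and $4$, and each bound is optimal. If only trajectories and energy are to be preserved, the exact condition is robust nonnegativity of the dissipated power, and degree two suffices throughout. A diode circuit violates this condition. The condition is not needed for a non-invariant immersion that carries an arbitrarily small, decaying surplus of energy.
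\end{abstract}

\section{Introduction}

Polynomial models give access to algebraic methods of analysis and control design. Many non-polynomial systems become polynomial when suitable functions of the state are added as coordinates \cite{fliess,ohtsuka,kramer}. For a port-Hamiltonian (pH) system \cite{vds}, one wants the enlarged model to be port-Hamiltonian again.

The closest earlier result is due to Itani, Schaller, Worthmann and Faulwasser \cite[Theorems~3 and~4]{itani}. For a rational Hamiltonian and differential algebraic coefficients, they construct a polynomial lifting that preserves energy, outputs and dissipated power. As they point out, its dissipation matrix need not be positive semidefinite, even on the image of the lifting. Passivity is established only on that image. In related work, Sharma, Draxl Giannoni and Kramer \cite{sharma} quadratize the energy of conservative models, Cai and Pogudin \cite{cai} preserve local stability of equilibria under quadratization, and Preciado \cite{preciado} studies approximate pH surrogates in lifted coordinates. Positivity certificates in algebras of non-polynomial functions are studied by Marshall and Netzer \cite{marshall}. The difference between positivity on the image of a lifting and on a surrounding semialgebraic set already plays a role there.

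In this paper, we characterize when the target can be a \emph{global} pH system, that is, a polynomial system whose Hamiltonian is nonnegative and whose dissipation matrix is positive semidefinite everywhere. We assume a connected domain and Noetherian data. The latter is what the construction in \cite{itani} needs for its denominators to have no zeros (Remark~\ref{rem:noeth}). The Hamiltonian need not be rational. It is shifted by an arbitrarily small constant.

Theorem~\ref{thm:main} gives a lifting that transports both structure matrices. Its target can be made global exactly when the dissipation matrix has a local property that we call robust positive semidefiniteness. The degrees of the target have optimal bounds that do not depend on the system. Theorem~\ref{thm:quad} gives the exact condition when only trajectories and energy are preserved, and its target has quadratic data. Theorem~\ref{thm:all} removes the condition by giving up invariance of the immersion. The main tool is a characterization of the Noetherian matrices that are globally positive semidefinite polynomials in Noetherian functions (Lemma~\ref{lem:cert}). Sums of squares cannot replace this certificate (Section~\ref{ex:deg}).

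Section~\ref{sec:prelim} states the problem and collects the facts we need on immersions and Noetherian functions. Section~\ref{sec:main} contains the main results. Section~\ref{sec:ex} gives examples and proves optimality, and Section~\ref{sec:concl} concludes.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\D\Psi$ for the Jacobian, $\partial_i=\partial/\partial x_i$, and $\mathbf e_j$ for the unit vectors. For multi-indices, $|\alpha|$ is the sum of the entries and $\le$ is componentwise. The vector of all monomials of degree at most $d$ is $\ver_d(\omega)=(\omega^\alpha)_{|\alpha|\le d}$. The degree of a polynomial matrix is the largest degree of its entries. A rational function is \emph{regular} on a set if it has a denominator without zeros there. We abbreviate ``symmetric and positive semidefinite'' to psd.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

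\subsection{Problem Statement}

Let $\cD\subseteq\R^n$ be nonempty, open and connected. We study
\begin{equation}\label{eq:ph}
\dot x=(J(x)-R(x))\nabla H(x)+G(x)u,\qquad y=G(x)^\top\nabla H(x),
\end{equation}
with piecewise continuous inputs $u(t)\in\R^m$. The data are analytic on $\cD$, $J$ is skew-symmetric, $R$ is psd, and $H\ge0$. The drift and the dissipated power are
\[
g_0:=(J-R)\nabla H,\qquad \rho:=\nabla H^\top R\,\nabla H=-\nabla H^\top g_0 .
\]
Our targets have the form
\begin{equation}\label{eq:target}
\dot z=(\sJ(z)-\sR(z))\nabla\bH(z)+\sG(z)u,\qquad \bar y=\sG(z)^\top\nabla\bH(z),\qquad z\in\R^N,
\end{equation}
with polynomial data, $\sJ$ skew-symmetric and $\sR$ symmetric.

\begin{definition}[Global pH system]
System \eqref{eq:target} is a \emph{global pH system} if $\bH\ge0$ and $\sR\succeq0$ on all of $\R^N$.
\end{definition}

A global pH system satisfies $\frac{d}{dt}\bH\le\bar y^\top u$ from every initial state, whether or not that state is consistent with the lifting. We ask two questions.
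\begin{itemize}
\item[i)] \emph{Which systems \eqref{eq:ph} can be immersed into a global pH system?}
\item[ii)] \emph{Which polynomial degrees does this require?}
\end{itemize}

\subsection{Immersions}

We use the notions of \cite{fliess,ohtsuka,itani}. Consider an analytic system
\begin{equation}\label{eq:affine}
\dot z=\bar g_0(z)+\bar G(z)u,\qquad \bar y=\bar h(z)
\end{equation}
on an open set $\mathcal O\subseteq\R^N$. It is \emph{rational} if its data are rational and regular on $\mathcal O$.

\begin{definition}[Immersions]
An analytic map $\Psi:\cD\to\mathcal O$ is an \emph{immersion} of \eqref{eq:ph} into \eqref{eq:affine} if, for all $x_0$ and $u$, the initial states $x_0$ and $\Psi(x_0)$ produce the same output as long as $x(t)$ exists. It is \emph{invariant} if
\begin{equation}\label{eq:inv}
\bar g_0\circ\Psi=\D\Psi\,g_0,\qquad \bar G\circ\Psi=\D\Psi\,G,\qquad \bar h\circ\Psi=G^\top\nabla H .
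\end{equation}
It is \emph{lifted} if, in addition, its first $n$ components are $x$ and $\D\Psi$ is a rational function of $\Psi$ that is regular on $\Psi(\cD)$.
\end{definition}

By uniqueness of solutions, \eqref{eq:inv} implies that $z(t)=\Psi(x(t))$ and $\bar y=y$ as long as $x(t)$ exists. In this sense $\Psi(\cD)$ is invariant. For a lifted immersion, $\Psi(\cD)$ is a graph and hence an embedded submanifold.

\subsection{Noetherian Functions}

\begin{definition}[Noetherian function, cf.\ \cite{gabrielov}]
A \emph{chain} is an analytic map $\psi:\cD\to\R^k$ whose first $n$ components are $x$ and which satisfies $\partial_i\psi=P_i\circ\psi$, $i=1,\dots,n$, for polynomial vector fields $P_i$ on $\R^k$. A function, vector or matrix is \emph{Noetherian} if its entries are polynomials in a chain.
\end{definition}

Examples are polynomials, $e^x$, $\sin x$, $\tanh x$, and $\log x$ on $x>0$. The following closure properties are standard.

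\begin{lemma}[Closure properties]\label{lem:closure}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Any finitely many Noetherian functions are components of one chain. Their sums, products and partial derivatives are Noetherian.
\item Let $\psi$ be a chain, $\varphi:\cD\to\R^\ell$ analytic, and $E:\R^k\times\R^\ell\to\R^\ell$ polynomial. If $E(\psi,\varphi)=0$ and $\partial_\varphi E(\psi,\varphi)$ is invertible on $\cD$, then $\varphi$ is Noetherian. In particular, reciprocals of zero-free Noetherian functions and square roots of positive ones are Noetherian.
\item If $\Psi$ is analytic and $\D\Psi$ is a rational function of $\Psi$, regular on $\Psi(\cD)$, then $\Psi$ is Noetherian.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Chains can be concatenated, and polynomials in a chain can be appended to it.
(b) Put $t=1/\det\partial_\varphi E(\psi,\varphi)$. Implicit differentiation and Cramer's rule show that $\partial_i\varphi$ is polynomial in $(\psi,\varphi,t)$. Then so is $\partial_it=-t^2\partial_i(1/t)$.
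(c) If $b$ is a common denominator without zeros on $\Psi(\cD)$, then $(x,\Psi,1/b(\Psi))$ is a chain.
\end{proof}

We use four facts from real algebraic geometry \cite[Sections 2.2, 2.6, 2.7 and 3.3]{bcr}.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item A set defined by a first-order formula in polynomial inequalities is semialgebraic.
\item A semialgebraic function on a half-line grows at most polynomially at infinity.
\item A closed semialgebraic set is a finite union of sets $\{a_1\ge0,\dots,a_\ell\ge0\}$ with polynomials $a_j$.
\item Let $V\subseteq\R^k$ be an irreducible algebraic set of codimension $c$, and let the entries of $h$ generate its ideal. The points of $V$ where $\D h$ has rank $c$, called nonsingular, form a nonempty Zariski open subset. Near them, $V$ is a smooth manifold with tangent space $\ker\D h$.
\end{enumerate}

For a chain $\psi$, let $I(\psi)$ be the ideal of polynomials vanishing on $\psi(\cD)$, and let $V(\psi)\subseteq\R^k$ be its zero set. By the identity theorem, a polynomial outside $I(\psi)$ is nonzero at $\psi(x)$ for all $x$ in an open dense subset of $\cD$. Hence $V(\psi)$ is irreducible. Its dimension may exceed $n$. For instance, $V(x,e^x)=\R^2$.

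Part (a) of the next lemma is an instance of the invariance of singular loci under derivations \cite{seidenberg}.

\begin{lemma}[Geometry of chains]\label{lem:geom}
Let $\psi$ be a chain and $x\in\cD$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The point $\psi(x)$ is a nonsingular point of $V(\psi)$.
\item Let $\psi'$ be a chain and $\pi$ a coordinate projection with $\pi\circ\psi'=\psi$. Then $\pi$ maps every neighborhood of $\psi'(x)$ in $V(\psi')$ onto a neighborhood of $\psi(x)$ in $V(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V=V(\psi)$, and let $h$ generate $I(\psi)$. Differentiating $h\circ\psi=0$ shows that $\D h\,P_i=C_ih$ for polynomial matrices $C_i$. In particular, $V$ is invariant under the local flows of the $P_i$.

(a) Differentiate this identity and evaluate at $\psi$. The matrix $Y=\D h\circ\psi$ then satisfies
\[
\partial_iY=(C_i\circ\psi)\,Y-Y\,(\D P_i\circ\psi).
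\]
Along a segment parallel to an axis, $Y$ therefore changes by invertible left and right factors. So its rank is constant on $\cD$. Since $\psi(\cD)$ is Zariski dense in $V$, it contains a nonsingular point by (F4). Hence all its points are nonsingular.

(b) Write $V'=V(\psi')$, and let $P_i'$ be the vector fields of $\psi'$. Polynomial identities on $\psi'(\cD)$ extend to $V'$. Thus $\pi(V')\subseteq V$ and $\pi P'_i=P_i\circ\pi$ on $V'$. For small $\tau\in\R^n$, let $\Phi_\tau$ be the composition of the flows of $P_1,\dots,P_n$ for times $\tau_1,\dots,\tau_n$. Define $\Phi'_\tau$ in the same way. Then $\pi\circ\Phi_\tau'=\Phi_\tau\circ\pi$ on $V'$ wherever the left side is defined.

Let $\mathcal N$ be a neighborhood of $\psi'(x)$ in $V'$. Choose an open ball $\mathcal B$ around $\psi'(x)$ such that $\Phi'_\tau$ maps $\mathcal B\cap V'$ into $\mathcal N$ for all small $\tau$. By (F1), $S=\pi(\mathcal B\cap V')$ is described by the signs of finitely many polynomials. Choose $x'$ close to $x$ such that $\psi'(x')\in\mathcal B$ and such that each of these polynomials either lies in $I(\psi)$ or is nonzero at $\psi(x')$. All their signs are then constant on $V$ near $\psi(x')$. So $S$ is a neighborhood of $\psi(x')$ in $V$.

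For $\tau=x-x'$, the map $\Phi_\tau$ is a local homeomorphism of $V$ that sends $\psi(x')$ to $\psi(x)$. Hence $\Phi_\tau(S)\subseteq\pi(\mathcal N)$ is a neighborhood of $\psi(x)$.
\end{proof}

\section{Structure-preserving Immersion into Global Port-Hamiltonian Systems}\label{sec:main}

We first identify the kind of positivity that survives a lifting.

\begin{definition}[Robust positivity]\label{def:robust}
A symmetric Noetherian matrix $M$ is \emph{robustly psd} if $M=\widehat M\circ\psi$ for a chain $\psi$ and a symmetric polynomial matrix $\widehat M$ that is psd on a neighborhood of $\psi(\cD)$ in $V(\psi)$. For scalars we say \emph{robustly nonnegative}.
\end{definition}

The property can be tested in any single chain.

\begin{lemma}[Testing robust positivity]\label{lem:test}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If the condition of Definition~\ref{def:robust} holds for one representation $M=\widehat M\circ\psi$, then it holds for all.
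\item A psd Noetherian matrix of constant rank is robustly psd.
\item Let $\varphi$ be Noetherian, and let $M_0$ be rational, regular and psd on an open set containing $\varphi(\cD)$. Then $M_0\circ\varphi$ is robustly psd.
\item If the $M_j$ are robustly psd and the $S_j$ are Noetherian, then a finite sum $\sum_jS_j^\top M_jS_j$ is robustly psd.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M=\widehat M_1\circ\psi_1=\widehat M_2\circ\psi_2$. Put $\psi'=(\psi_1,\psi_2)$, with projections $\pi_1,\pi_2$. Then $\widehat M_1\circ\pi_1=\widehat M_2\circ\pi_2$ on $V(\psi')$. If the first representation satisfies the condition, this matrix is psd near each $\psi'(x)$ in $V(\psi')$. Apply Lemma~\ref{lem:geom}(b) to $\pi_2$.

(b) Let $\ell$ be the rank. The minors of $\widehat M$ of order $\ell+1$ vanish on $\psi(\cD)$ and hence on $V(\psi)$. Near $\psi(x)$, the matrix $\widehat M$ keeps $\ell$ positive eigenvalues. On $V(\psi)$ its other eigenvalues are therefore zero.

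(c) Let $b$ be a zero-free common denominator of $M_0$. Take a chain containing $\varphi$ and $1/b(\varphi)$, with corresponding coordinates $w$ and $t$. On its variety $t\,b(w)=1$, so the polynomial matrix $t\cdot(bM_0)(w)$ equals $M_0(w)$ there.

(d) Use a common chain and (a).
\end{proof}

The next lemma turns this local property into a global certificate. Its proof adapts three known ideas: extension of nonnegative functions from a smooth variety (cf.\ \cite{scheiderer}), Mostowski's separation by algebraic functions \cite[Section~2.7]{bcr}, and the penalty term of Finsler's lemma (cf.\ \cite{cimpric}).

Given a symmetric polynomial matrix $F$ and a polynomial vector $h$, call $F$ \emph{$h$-bounded} at a point if $F\succeq-C|h|^2\I$ near that point for some $C\ge0$. This holds automatically where $h\neq0$.

\begin{lemma}[Global certificate]\label{lem:cert}
A matrix $M$ is robustly psd if and only if $M=p\circ\chi$ for a chain $\chi$ and a polynomial matrix $p$ that is psd everywhere.
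\end{lemma}

\begin{proof}
Such a representation clearly satisfies Definition~\ref{def:robust}. Conversely, let $M=\widehat M\circ\psi$ be as in that definition. Let $h$ generate $I(\psi)$, and let $c$ be the codimension of $V=V(\psi)\subseteq\R^k$. In Part~1 we remove the normal derivatives of a multiple of $\widehat M$. In Part~2 we add coordinates that exclude the bad part of $V$. In Part~3 we add a penalty.

\emph{Part 1.} Put $A=\D h^\top\D h$. The elementary symmetric functions $\sigma_j$ of the eigenvalues of $A$ are polynomials, with $\sigma_0=1$. Set
\[
q=\sigma_c,\qquad W=\sum_{j=1}^c\sigma_{c-j}(-A)^{j-1}.
\]
At a nonsingular point of $V$, the matrix $A$ has exactly $c$ nonzero eigenvalues $\lambda_1,\dots,\lambda_c>0$. There $q>0$, and $q\I-AW=\prod_j(\lambda_j\I-A)$ has range $\ker\D h$.

Define the symmetric polynomial matrix $F$ by replacing each entry $f$ of $\widehat M$ with
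\[
q^2f-h^\top\D h\,W\,b_f,\qquad b_f:=q\nabla f+2f\nabla q .
\]
On $V$ we have $F=q^2\widehat M$, and the gradient of the displayed entry is $(q\I-AW)b_f$. This gradient is tangent to $V$ at nonsingular points.

We claim that $F$ is $h$-bounded at each $\psi(x)$. For $w$ near $\psi(x)$, let $w_*$ be a nearest point of $V$. It is close to $\psi(x)$, so $F(w_*)\succeq0$, and it is nonsingular by Lemma~\ref{lem:geom}(a). The vector $w-w_*$ is normal to $V$. Taylor's formula therefore gives
\[
F(w)\succeq-C_1|w-w_*|^2\I,\qquad |h(w)|\ge C_2|w-w_*|,
\]
with locally uniform constants $C_1,C_2>0$. The second estimate uses that the nonzero singular values of $\D h(w_*)$ are locally bounded away from zero. If $c=0$, then $w_*=w$ and both estimates are trivial. This proves the claim.

\emph{Part 2.} The set $Z\subseteq\R^k$ where $F$ is not $h$-bounded is closed. It is semialgebraic by (F1), and it misses $\psi(\cD)$ by Part~1. By (F3),
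\[
Z=\bigcup_{i}\{w: a_{ij}(w)\ge0\text{ for all }j\}
\]
for finitely many polynomials $a_{ij}$. Fix $i$. For every $x\in\cD$, the vector $a=(a_{ij}(\psi(x)))_j$ has a negative entry. The open convex cone $\{\mu:\mu_j>0\text{ for all }j,\ a^\top\mu<0\}$ is thus nonempty. On this cone, the function
\[
\mu\mapsto\log(-a^\top\mu)+\sum_j(\log\mu_j-\mu_j)
\]
has a negative definite Hessian and tends to $-\infty$ at the boundary and at infinity. It has a unique critical point $\mu(x)$, which is analytic in $x$ by the implicit function theorem.

Multiplying the $j$th critical point equation by $\mu_j\,a^\top\mu\ne0$ gives a polynomial system whose Jacobian in $\mu$ is invertible at the solution. By Lemma~\ref{lem:closure}(b), $\mu$ is Noetherian, and so is $t_{ij}:=\sqrt{-\mu_j/(a^\top\mu)}$. These functions satisfy
\[
1+\sum_ja_{ij}(\psi)\,t_{ij}^2=0 .
\]

\emph{Part 3.} Regard the $t_{ij}$ as new variables. Let $h'(w,t)$ consist of $h(w)$ and the polynomials $1+\sum_ja_{ij}(w)t_{ij}^2$. At a zero $(w,t)$ of $h'$ we have $w\notin Z$. Since $|h'|\ge|h|$, the matrix $F$ is $h'$-bounded everywhere.

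By compactness, for each radius there is a least $C\ge0$ such that $F+C|h'|^2\I\succeq0$ on the closed ball of that radius around the origin. This constant is a nondecreasing semialgebraic function of the radius. By (F2), there are $C$ and $\ell\in\mathbb N$ such that
\[
p_0(w,t):=F(w)+C\,(1+|w|^2+|t|^2)^\ell\,|h'(w,t)|^2\,\I
\]
is psd everywhere. Along the functions constructed above, $p_0(\psi,t)=q(\psi)^2M$. Thus $M=\tau^2p_0(\psi,t)$ with $\tau=1/q(\psi)$. It remains to complete $(\psi,t,\tau)$ to a chain.
\end{proof}

To control degrees, we use monomials as coordinates. The first half of the next proof is an explicit computation modulo the square of the Veronese ideal, in the spirit of \cite{wahl}. What matters later is that the admissible degree exceeds $2d$ by a margin that grows with $d$.

\begin{lemma}[Reduction to degree four]\label{lem:quartic}
Let $d\ge1$, and let $T$ be a polynomial matrix that is psd on $\R^\ell$, with $\deg T\le12d/5$. Then there is a matrix $T_4$ of quartic forms that is psd everywhere and satisfies $T_4(\ver_d(\omega))=T(\omega)$ whenever $|\omega|=1$.
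\end{lemma}

\begin{proof}
Use variables $z_\alpha$, $|\alpha|\le d$, and first set $z_0=1$. Put $w=(z_{\mathbf e_1},\dots,z_{\mathbf e_\ell})$ and $\delta_\alpha=z_\alpha-w^\alpha$. Let $\mathfrak a$ be the ideal generated by the $\delta_\alpha$. Let $\mathcal E$ be the sum of $\mathfrak a^2$ and the space of polynomials in $z$ of degree at most four.

We claim that $w^\mu\in\mathcal E$ whenever $|\mu|\le12d/5$. Put $\kappa=\max\{0,|\mu|-2d\}$, and let $E_\alpha=w^{\mu-\alpha}\delta_\alpha$ for $\alpha\le\mu$ with $|\alpha|\le d$. Suppose that $\alpha+\beta\le\mu$ and $\kappa\le|\alpha+\beta|\le d$. The polynomial
\[
z_\alpha z_\beta-z_{\alpha+\beta}=w^\beta\delta_\alpha+w^\alpha\delta_\beta+\delta_\alpha\delta_\beta-\delta_{\alpha+\beta}
\]
lies in $\mathfrak a$ and has degree at most two. The monomial $w^{\mu-\alpha-\beta}$ has degree at most $2d$, so it is congruent modulo $\mathfrak a$ to a product of two coordinates. The product of this polynomial and this monomial is therefore in $\mathcal E$, which gives
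\begin{equation}\label{eq:add}
E_{\alpha+\beta}\equiv E_\alpha+E_\beta\pmod{\mathcal E}.
\end{equation}
Now let $\beta\le\mu$ with $|\beta|\le d-\kappa$, and choose $\alpha\le\mu-\beta$ with $|\alpha|=\kappa$. Since $\delta_{\mathbf e_j}=0$, adding the unit vectors of $\beta$ one at a time in \eqref{eq:add} yields $E_{\alpha+\beta}\equiv E_\alpha$. Comparison with \eqref{eq:add} shows that $E_\beta\in\mathcal E$.

As $\kappa\le2d/5$, we have $|\mu|\le4(d-\kappa)$. So $\mu=\beta_1+\dots+\beta_4$ with all $|\beta_i|\le d-\kappa$. The claim follows from
\[
z_{\beta_1}z_{\beta_2}z_{\beta_3}z_{\beta_4}\equiv w^\mu+\sum_iE_{\beta_i}\pmod{\mathfrak a^2}.
\]

Apply the claim to the entries of $T$ and homogenize with $z_0$. We obtain a symmetric matrix $F$ of quartic forms such that, for $z_0=1$, the entries of $F(z)-T(w)$ lie in $\mathfrak a^2$. Let $h$ consist of the quadratic forms
\[
z_0z_{\alpha+\mathbf e_j}-z_\alpha z_{\mathbf e_j}\quad(|\alpha|<d,\ j\le\ell),\qquad
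\sum_{|\alpha|\le d}\frac{|\alpha|!}{\alpha!}z_\alpha^2-(d+1)z_0^2 .
\]
They vanish at $\ver_d(\omega)$ when $|\omega|=1$. For $z_0=1$, induction on $|\alpha|$ shows that each $\delta_\alpha$ lies in the ideal generated by $h$. Since $T(w)\succeq0$, it follows that $F\succeq-C|h|^2\I$ locally on the hyperplane $z_0=1$. By homogeneity, $F$ is $h$-bounded wherever $z_0\ne0$.

At every other nonzero point, the last entry of $h$ is positive. By compactness, $T_4:=F+C|h|^2\I$ is psd on the unit sphere for large $C$, and hence everywhere.
\end{proof}

Our results use one of two assumptions. The first implies the second.

\begin{assumption}[Noetherian structure]\label{as:1}
The data $H$, $J$, $R$ and $G$ are Noetherian.
\end{assumption}

\begin{assumption}[Noetherian dynamics]\label{as:2}
The data $H$, $g_0$ and $G$ are Noetherian.
\end{assumption}

\begin{remark}[Relation to differential algebraic data]\label{rem:noeth}
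The results of \cite{itani} are stated for rational $H$ and differential algebraic $J,R,G$, that is, entries satisfying an algebraic differential equation in each variable. The proofs express the data and $\D\Psi$ rationally in $\Psi$ and take the denominators to have no zeros on $\Psi(\cD)$. By Lemma~\ref{lem:closure}, this implies Assumption~\ref{as:1}. It is not automatic: $(e^x-1)/x$ is differential algebraic but not Noetherian near $0$ \cite[Appendix~A]{binyamini}. General differential algebraic data are treated in Corollary~\ref{cor:da}.
\end{remark}

\begin{theorem}[Polynomial representation of pH systems]\label{thm:main}
Let \eqref{eq:ph} satisfy Assumption~\ref{as:1}, and let $\eps>0$. Then there are a map $\Psi:\cD\to\R^N$ and a polynomial system \eqref{eq:target} with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Lifting: $\Psi$ is a lifted immersion. In particular, $\Psi(\cD)$ is an invariant embedded submanifold and $\bar y=y$.
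\item Interconnection: $\sJ\circ\Psi=\D\Psi\,J\,\D\Psi^\top$ and $\sG\circ\Psi=\D\Psi\,G$.
\item Dissipation: $\sR\circ\Psi=\D\Psi\,R\,\D\Psi^\top$. In particular, $\sR\succeq0$ on $\Psi(\cD)$.
\item Energy: $\bH\ge0$ on $\R^N$ and $\bH\circ\Psi=H+\eps$.
\item Degrees: $\deg\bH\le2$, $\deg\sG\le2$, $\deg\sJ\le3$ and $\deg\sR\le4$.
\end{enumerate}
The target can be chosen to be a global pH system if and only if $R$ is robustly psd. This condition remains necessary without (v). For global targets, none of the four bounds in (v) can be lowered.
\end{theorem}

\begin{proof}
Part~1 defines $\Psi$ and Part~2 the target. Part~3 verifies the dynamics, and Part~4 proves necessity. The congruences in (ii) and (iii) are the usual transformation rules for pH systems. The function $r$ below is the scalar auxiliary variable of \cite{shen}.

\emph{Part 1.} Choose a chain $\psi:\cD\to\R^k$ that has $r=\sqrt{2(H+\eps)}$ as a component and in which
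\[
J=\widehat J\circ\psi,\qquad R=\widehat R\circ\psi,\qquad G=\widehat G\circ\psi,\qquad \D\psi=P\circ\psi
\]
with polynomial matrices, $\widehat J$ skew-symmetric and $\widehat R$ symmetric. If $R$ is robustly psd, use Lemma~\ref{lem:cert} to arrange that $\widehat R\succeq0$ on $\R^k$.

Choose an integer $\nu\ge1$ such that these four matrices have degree at most $2\nu$. Put
\begin{equation}\label{eq:sphere}
s=\sqrt{1+|\psi|^2},\qquad \omega=(\omega_0,\dots,\omega_k)=(1,\psi)/s .
\end{equation}
Then $|\omega|=1$ and $\omega_0=1/s$. Let a superscript $\mathrm h$ denote homogenization to degree $2\nu$, so that for example $R=s^{2\nu}\widehat R^{\mathrm h}(\omega)$. As this degree is even, $\widehat R^{\mathrm h}$ is psd everywhere if $\widehat R$ is. Define
\[
d=30\nu+10,\qquad \Psi=s^{6\nu}\,\ver_d(\omega).
\]
The functions $s=s^{6\nu}\omega_0^{6\nu-1}$ and $\psi_i=s^{6\nu}\omega_0^{6\nu-1}\omega_i$ are components of $\Psi$. Order the components so that $x$ comes first. Let $z_r$ be the coordinate that carries $r$. Then $\bH(z)=z_r^2/2$ satisfies (iv).

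\emph{Part 2.} Let $U$ be $P^{\mathrm h}$ with a zero row added on top. Then $\D s=s^{2\nu}\omega^\top U(\omega)$ and $\D\omega=s^{2\nu-1}(\I-\omega\omega^\top)U(\omega)$. Hence
\[
\D\Psi=s^{8\nu-1}L(\omega),\qquad
L=\big(6\nu\,\ver_d\,\omega^\top+\D\ver_d\,(\I-\omega\omega^\top)\big)U,\qquad \deg L\le d+2\nu+1 .
\]
In particular, $\D\Psi$ is rational in $\Psi$, with a power of $s$ as denominator. Using $s\omega_0=1$, we obtain
\begin{align*}
\D\Psi\,G&=(s^{6\nu})^2\,T_G(\omega), & T_G&=\omega_0^{2\nu+1}L\widehat G^{\mathrm h}, & \deg T_G&\le d+6\nu+2\le2d,\\
\D\Psi\,J\,\D\Psi^\top&=(s^{6\nu})^3\,T_J(\omega), & T_J&=\omega_0^{2}L\widehat J^{\mathrm h}L^\top, & \deg T_J&\le2d+6\nu+4\le3d,\\
\D\Psi\,R\,\D\Psi^\top&=(s^{6\nu})^4\,T_R(\omega), & T_R&=\omega_0^{6\nu+2}L\widehat R^{\mathrm h}L^\top, & \deg T_R&\le2d+12\nu+4=\tfrac{12}{5}d .
\end{align*}
A polynomial of degree at most $jd$ in $\omega$ is a form of degree $j$ in $\ver_d(\omega)$. Represent $T_G$, $T_J$ and $T_R$ in this way by matrices $\sG$, $\sJ$ and $\sR$ of forms of degrees $2$, $3$ and $4$, keeping $\sJ$ skew-symmetric and $\sR$ symmetric.

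If $R$ is robustly psd, then $T_R$ is psd on $\R^{k+1}$. In that case take $\sR$ from Lemma~\ref{lem:quartic} instead, so that $\sR\succeq0$ on $\R^N$. In both cases (v) holds, and homogeneity gives (ii) and (iii).

\emph{Part 3.} By (iv), $\nabla H=\D\Psi^\top(\nabla\bH\circ\Psi)$. Therefore
\[
\big((\sJ-\sR)\nabla\bH\big)\circ\Psi=\D\Psi\,(J-R)\nabla H,\qquad
(\sG^\top\nabla\bH)\circ\Psi=G^\top\nabla H .
\]
Together with (ii), this is \eqref{eq:inv}, which proves (i).

\emph{Part 4.} Let $\Psi$ be any lifted immersion into a global pH system that satisfies (iii). By Lemma~\ref{lem:closure}(c), $\Psi$ is Noetherian. The matrix $R$ is the upper left $n\times n$ block of $\sR\circ\Psi$, so it is robustly psd by Lemma~\ref{lem:test}(c). Optimality of the degrees is proved in Section~\ref{ex:deg}.
\end{proof}

\begin{remark}[Comparison with \cite{itani}]
The Hamiltonian $\bH-\eps$ defines the same system, is bounded below, and reproduces $H$ exactly. The dissipated power is preserved by (iii) and (iv).

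The block form $\sJ=\operatorname{diag}(J,0)$ of \cite{itani} is replaced by (ii), in which $J$ is still the upper left block. That block form is in general incompatible with $\sR\succeq0$. Indeed, if $\rho=0$, then $\sR\succeq0$ forces $\sR\nabla\bH=0$ on $\Psi(\cD)$. Every auxiliary coordinate would then be constant along the drift.
\end{remark}

By Lemma~\ref{lem:test}, Theorem~\ref{thm:main} gives a global target whenever $R$ has constant rank, is rational and regular on $\cD$, or equals $S^\top S$ with $S$ Noetherian. For differential algebraic data, all obstructions lie in a proper analytic subset.

\begin{corollary}[Differential algebraic data]\label{cor:da}
Let $H,J,R,G$ be differential algebraic. Then there is an analytic function $q\not\equiv0$ on $\cD$ such that, on each connected component of $\{q\ne0\}$ and for every $\eps>0$, properties (i)--(v) can be achieved with a global pH system.
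\end{corollary}

\begin{proof}
Finitely many differential algebraic functions, together with all their partial derivatives, generate a finitely generated field over $\R$; see \cite{ohtsuka} and \cite[Theorem~1]{itani}. Apply this to $x$ and the entries of the data. Choose a finite generating vector $\varphi$ among these functions and their derivatives, starting with $x$ and containing the entries.

Then $\D\varphi=A(\varphi)/b(\varphi)$ with polynomial $A,b$ and $b(\varphi)\not\equiv0$. By Lemma~\ref{lem:closure}(c), Assumption~\ref{as:1} holds on every connected open set where $b(\varphi)$ has no zeros. Let $q$ be the product of $b(\varphi)$ and a minor of $R$ of largest order that does not vanish identically (omit this factor if $R=0$). On $\{q\ne0\}$ the rank of $R$ is constant, so Lemma~\ref{lem:test}(b) applies.
\end{proof}

The dynamics depend on $J$ and $R$ only through $g_0$. If we do not insist on transporting these matrices, a scalar condition decides the question, and lower degrees suffice.

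\begin{theorem}[Quadratic representation of pH systems]\label{thm:quad}
Under Assumption~\ref{as:2}, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The dissipated power $\rho$ is robustly nonnegative.
\item There are a lifted immersion $\Psi$ into a rational system \eqref{eq:affine} and a rational function $S$, regular on $\mathcal O$, such that $S\circ\Psi-H$ is constant and $\nabla S^\top\bar g_0\le0$ on a neighborhood of $\Psi(\cD)$.
\item For every $\eps>0$, there is a lifted immersion $\Psi$ into a global pH system with $\bH\circ\Psi=H+\eps$ in which $\bH$, $\sJ$, $\sR$ and $\sG$ all have degree at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement (c) implies (b) with $S=\bH$. If (b) holds, then $\rho=-(\nabla S^\top\bar g_0)\circ\Psi$, and (a) follows from Lemmas~\ref{lem:closure}(c) and~\ref{lem:test}(c). Now assume (a), and put $r=\sqrt{2(H+\eps)}$.

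\emph{Part 1.} We first write $\rho$ as a nonnegative biquadratic form in Noetherian functions. By Lemmas~\ref{lem:test}(d) and~\ref{lem:cert}, $\rho/r^2=p\circ\psi$ for a chain $\psi$ and a polynomial $p\ge0$. Choose $\nu\ge1$ with $\deg p\le4\nu$, and define $s,\omega$ by \eqref{eq:sphere}. Apply Lemma~\ref{lem:quartic} to the homogenization of $p$ to degree $4\nu$. This gives a quartic form $F\ge0$ with
\[
\rho/r^2=F(\theta),\qquad \theta:=s^\nu\,\ver_{4\nu}(\omega).
\]
The vector $\theta$ is Noetherian and nowhere zero.

Let $F[\cdot,\cdot,\cdot,\cdot]$ be the symmetric four-linear form of $F$. Define a symmetric matrix $B$ of quadratic forms by
\[
\eta^\top B(\zeta)\eta=F[\eta,\eta,\zeta,\zeta]+C\big(|\eta|^2|\zeta|^2-(\eta^\top\zeta)^2\big).
\]
We claim that $B$ is psd everywhere for large $C$. It suffices to consider unit vectors with $\eta^\top\zeta\ge0$. With $\xi_\pm=(\eta\pm\zeta)/2$,
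\[
F[\eta,\eta,\zeta,\zeta]=F(\xi_+)-2F[\xi_+,\xi_+,\xi_-,\xi_-]+F(\xi_-)\ge-C'|\xi_-|^2,
\]
whereas $1-(\eta^\top\zeta)^2\ge1-\eta^\top\zeta=2|\xi_-|^2$. This proves the claim.

Since $\theta^\top B(\theta)\theta=F(\theta)$, the Noetherian vectors $v=r\theta/|\theta|$ and $w=|\theta|\theta$ satisfy
\[
\tfrac12|v|^2=H+\eps,\qquad v^\top B(w)\,v=\rho .
\]

\emph{Part 2.} Take a chain $\chi$ that contains $v$, $w$, $1/r$, $g_0$ and $G$ as separate components. Write $\D\chi$ as a polynomial of degree at most $\ell$ in $\chi$, and put $d=\ell+3$. As in monomial quadratization \cite{kramer}, let $\Psi$ list the monomials in $\chi$ of degrees $1$ to $d$, starting with $\chi$. Then $\D\Psi$ is polynomial in $\Psi$.

Let $z_v$ and $z_w$ be the coordinates that carry $v$ and $w$. Set $\bH=|z_v|^2/2$. Let $\sR$ have the block $B(z_w)$ in the rows and columns of $z_v$, and zeros elsewhere. Put
\[
b=\nabla\bH\circ\Psi,\qquad a=\D\Psi\,g_0+(\sR\circ\Psi)\,b,\qquad J_*=(ab^\top-ba^\top)/r^2 .
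\]
The last expression is the skew-gradient formula of \cite{mqr}. We have $|b|=r$ and $b^\top a=\nabla H^\top g_0+\rho=0$. Hence $J_*b=a$, that is,
\[
(J_*-\sR\circ\Psi)\,b=\D\Psi\,g_0 .
\]
The entries of $a$ and $\D\Psi\,G$ have degree at most $d+\ell$ in $\chi$. Those of $J_*$ have degree at most $d+\ell+3=2d$. Thus $J_*=\sJ\circ\Psi$ and $\D\Psi\,G=\sG\circ\Psi$ for matrices of degree at most two, and $\sJ$ can be taken skew-symmetric. Finally, $(\sG\circ\Psi)^\top b=G^\top\nabla H$. This proves (c).
\end{proof}

Condition (a) can fail, as Section~\ref{ex:diode} shows. One additional state removes the obstruction.

\begin{theorem}[Immersion without robust positivity]\label{thm:all}
Let \eqref{eq:ph} satisfy Assumption~\ref{as:2}, and let $\eps>0$. Then there is an immersion $\Psi$, not necessarily invariant, into a global pH system in which $\bH$, $\sJ$, $\sR$ and $\sG$ have degree at most two. For all $x_0$ and $u$, the solution with $z(t_0)=\Psi(x_0)$ satisfies
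\[
z_{1:n}(t)=x(t),\qquad \bar y(t)=y(t),\qquad \bH(z(t))=H(x(t))+\eps\big(1+e^{-(t-t_0)}\big)
\]
as long as $x(t)$ exists. During this time, all these solutions lie in one embedded submanifold of dimension $n+1$.
\end{theorem}

\begin{proof}
On $\cD\times(0,\infty)$, with additional state $\xi$, consider the pH system with Hamiltonian $H+\xi$, structure matrices $\operatorname{diag}(J,0)$ and $\operatorname{diag}(R,\xi)$, and input matrix $[G^\top\ 0]^\top$. It consists of \eqref{eq:ph} and the decoupled equation $\dot\xi=-\xi$, and it satisfies Assumption~\ref{as:2}.

Its dissipated power $\rho+\xi$ is strictly positive, hence robustly nonnegative by Lemma~\ref{lem:test}(b). Let $\Psi'$ be the lifted immersion given by Theorem~\ref{thm:quad}(c), and put $\Psi(x)=\Psi'(x,\eps)$. Then $z(t)=\Psi'(x(t),\eps e^{-(t-t_0)})$, and all assertions follow.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

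\subsection{Exponential Damping}

In concrete cases, much smaller liftings than those in the proofs may suffice. Take the matrices of \cite[Section~4.1]{itani},
\[
J=J_0:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad R=\operatorname{diag}(e^{x_1},e^{x_2}),\qquad G=\begin{bmatrix}1\\1\end{bmatrix},
\]
with the non-rational Hamiltonian $H=x_2^2/2+1-\cos x_1$. The map
\[
\Psi=\big(x_1,\ x_2,\ e^{x_1/2},\ e^{x_2/2},\ \sin(x_1/2),\ \cos(x_1/2)\big)
\]
satisfies $\D\Psi=P\circ\Psi$, where
\[
P(z)^\top=\begin{bmatrix}1&0&z_3/2&0&z_6/2&-z_5/2\\0&1&0&z_4/2&0&0\end{bmatrix}.
\]
The data
\[
\bH=\tfrac12z_2^2+2z_5^2,\qquad \sJ=PJ_0P^\top,\qquad \sR=P\operatorname{diag}(z_3^2,z_4^2)P^\top,\qquad \sG=PG
\]
define a global pH system on $\R^6$ that satisfies (i)--(v), here even with $\eps=0$. The choice $\bH=(z_1^2+z_2^2)/2$ does the same for the quadratic Hamiltonian used in \cite{itani}.

\subsection{A Diode Circuit}\label{ex:diode}

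A capacitor in parallel with a Shockley diode, driven by a current source, has the normalized model
\[
\dot x=-(e^x-1)+u,\qquad y=x .
\]
Here $H=x^2/2$, $R=(e^x-1)/x>0$ and $\rho=x(e^x-1)$. Let $\cD$ be any open interval containing $0$. Assumption~\ref{as:2} holds with the chain $\psi=(x,e^x)$, for which $V(\psi)=\R^2$. The polynomial $w_1(w_2-1)$ represents $\rho$ and takes negative values arbitrarily close to $\psi(0)=(0,1)$. By Lemma~\ref{lem:test}(a), $\rho$ is not robustly nonnegative.

Changing the storage function does not help. Suppose that $\Psi$ is any invariant immersion into a rational system that is passive near $\Psi(\cD)$ with a regular rational storage function $S$. Since $u$ is arbitrary, passivity gives $\nabla S^\top\bar G=\bar h$ and $\nabla S^\top\bar g_0\le0$ there. From $\D\Psi=\bar G\circ\Psi$ we see that $\Psi$ is Noetherian and that $(S\circ\Psi)'=x$. Then $\rho=-(\nabla S^\top\bar g_0)\circ\Psi$ is robustly nonnegative by Lemma~\ref{lem:test}(c), a contradiction.

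The circuit is thus immersible into a global pH system by Theorem~\ref{thm:all}, but never invariantly.

The obstruction also occurs under Assumption~\ref{as:1}. Replace $R$ by the Noetherian function $e^x-1-x\ge0$. The polynomials $w_2-1-w_1$ and $w_1^2(w_2-1-w_1)$ represent $R$ and $\rho$, and both take negative values near $(0,1)$. So neither function is robustly nonnegative. By Lemma~\ref{lem:test}(c), the choice $H=e^x-1-x$ likewise shows that $\eps=0$ cannot be allowed in Theorem~\ref{thm:main}.

\subsection{Optimality of the Degrees}\label{ex:deg}

\paragraph{Theorem~\ref{thm:main}.}
On $\cD=\R^2$, let
\[
j=(1+|x|^2)^2,\qquad H=|x|^2/2,\qquad J=jJ_0,\qquad R=j\I,\qquad G=(1+x_1^2)\mathbf e_1 .
\]
Then $R$ is robustly psd. Consider any global pH system and any $\Psi$ satisfying (i)--(iv). A nonnegative affine function is constant, so $\deg\bH\ge2$.

The curve $\gamma(t)=\Psi(\tan t,0)$ is unbounded as $t\to\pi/2$. By Gr\"onwall's inequality, it cannot satisfy $|\dot\gamma|\le C(1+|\gamma|)$. Since $\dot\gamma=\sG(\gamma)$, we obtain $\deg\sG\ge2$. By (iii), $|\dot\gamma|^2=j\,|\partial_1\Psi|^2\le\operatorname{tr}\sR(\gamma)$, so $\operatorname{tr}\sR$ has degree greater than two. A nonnegative polynomial has even degree, hence $\deg\sR\ge4$.

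Suppose that $\deg\sJ\le2$. Then the vector field $X=\sJ\,\nabla\log(1+|z|^2)$ has a bounded Jacobian and hence a global Lipschitz constant $L>0$. By Yorke's theorem \cite{yorke}, every nonconstant periodic orbit of $X$ has period at least $2\pi/L$.

The function $E=\log(1+|\Psi|^2)$ is proper on $\R^2$. By Sard's theorem, for almost every $c>\min E$, the level set $\{E=c\}$ is a nonempty finite union of periodic orbits of $\dot x=J\nabla E$. By (ii), the injective map $\Psi$ sends these to periodic orbits of $X$ with the same periods. The sum of these periods is $\int_{\{E=c\}}ds/(j|\nabla E|)$. The coarea formula now gives the contradiction
\[
\pi=\int_{\R^2}\frac{dx}{j}\ \ge\ \int_{\min E}^\infty\int_{\{E=c\}}\frac{ds}{j\,|\nabla E|}\,dc\ \ge\ \int_{\min E}^\infty\frac{2\pi}{L}\,dc=\infty .
\]
Hence $\deg\sJ\ge3$. This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Theorem~\ref{thm:quad}.}
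None of the four bounds in (c) can be lowered while the others are kept. For $\bH$ and $\sG$, the arguments above apply unchanged.

For $\sJ$, take $H=x_2^2/2$, $J=(1+x_1^2)J_0$ and $R=0$, with the unforced trajectory $(\tan t,1)$. Along its lift, $\bH$ is constant and $\sR\nabla\bH=0$. A nonnegative quadratic polynomial satisfies $|\nabla\bH|^2\le C\bH$. An affine $\sJ$ would therefore give $|\dot z|\le C'(1+|z|)$, which contradicts the finite escape time.

For $\sR$, take $n=4$, $H=x_4^2/2$, $J=0$ and $R=\mu\I$, where
\[
\mu=x_1^4x_2^2+x_1^2x_2^4+x_3^6-3x_1^2x_2^2x_3^2
\]
is Motzkin's form. It is nonnegative but not a sum of squares of polynomials \cite{motzkin}. Suppose that $\sR=S^\top S$ for a polynomial matrix $S$. Then $\rho=\mu x_4^2=|(S\nabla\bH)\circ\Psi|^2$ is a sum of squares of analytic functions. Setting $x_4=1$ and comparing the lowest-order Taylor terms at the origin writes $\mu$ as a sum of squares of cubic forms, a contradiction.

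So for this system, $\sR$ cannot be a sum of squares in any degree. In particular, it cannot be affine, because an affine matrix that is psd everywhere is constant.

\section{Conclusion and Outlook}\label{sec:concl}

For pH systems with Noetherian data on a connected domain, robust positivity decides whether there is a lifted immersion into a global pH system that preserves the energy up to a constant. The condition applies to $R$ if the structure matrices are transported, and to $\rho$ otherwise. In both cases the degrees have optimal bounds that do not depend on the system. A non-invariant immersion into a global pH system with quadratic data exists for all such systems.

We have not bounded the dimension $N$, which is large in our constructions. The lifted Hamiltonian is only semidefinite, and we make no claim about the Jacobi identity for $\sJ$ off $\Psi(\cD)$. Finding liftings of small dimension, and deciding when a Poisson structure extends to the whole lifted space, are natural next questions.

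\begin{thebibliography}{99}\small
\bibitem{itani} M.~Itani, M.~Schaller, K.~Worthmann, T.~Faulwasser, Towards polynomial immersion of port-Hamiltonian systems, arXiv:2603.10906 (2026).
\bibitem{fliess} M.~Fliess, I.~Kupka, A finiteness criterion for nonlinear input-output differential systems, SIAM J. Control Optim. 21 (1983).
\bibitem{ohtsuka} T.~Ohtsuka, Model structure simplification of nonlinear systems via immersion, IEEE Trans. Automat. Control 50 (2005).
\bibitem{kramer} B.~Kramer, G.~Pogudin, Discovering polynomial and quadratic structure in nonlinear ordinary differential equations, arXiv:2502.10005 (2025).
\bibitem{vds} A.~van der Schaft, D.~Jeltsema, Port-Hamiltonian systems theory: an introductory overview, Found. Trends Syst. Control 1 (2014).
\bibitem{sharma} H.~Sharma, J.~D.~Draxl Giannoni, B.~Kramer, Nonlinear energy-preserving model reduction with lifting transformations that quadratize the energy, arXiv:2503.02273 (2025).
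\bibitem{cai} Y.~Cai, G.~Pogudin, Dissipative quadratizations of polynomial ODE systems, arXiv:2311.02508 (2023).
\bibitem{preciado} V.~M.~Preciado, Koopman generator decomposition for port-Hamiltonian systems, arXiv:2603.17849 (2026).
\bibitem{marshall} M.~Marshall, T.~Netzer, Positivstellens\"atze for real function algebras, arXiv:1004.4521 (2010).
\bibitem{gabrielov} A.~Gabrielov, A.~Khovanskii, Multiplicity of a Noetherian intersection, Amer. Math. Soc. Transl. Ser.~2, 186 (1998).
\bibitem{bcr} J.~Bochnak, M.~Coste, M.-F.~Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{seidenberg} A.~Seidenberg, Differential ideals in rings of finitely generated type, Amer. J. Math. 89 (1967).
\bibitem{scheiderer} C.~Scheiderer, Sums of squares of regular functions on real algebraic varieties, Trans. Amer. Math. Soc. 352 (2000).
\bibitem{cimpric} J.~Cimpri\v{c}, Finsler's lemma for matrix polynomials, arXiv:1406.7442 (2014).
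\bibitem{wahl} J.~Wahl, On cohomology of the square of an ideal sheaf, J. Algebraic Geom. 6 (1997).
\bibitem{binyamini} G.~Binyamini, Log-Noetherian functions, arXiv:2405.16963 (2024).
\bibitem{shen} J.~Shen, J.~Xu, J.~Yang, The scalar auxiliary variable (SAV) approach for gradient flows, J. Comput. Phys. 353 (2018).
\bibitem{mqr} R.~I.~McLachlan, G.~R.~W.~Quispel, N.~Robidoux, Geometric integration using discrete gradients, Phil. Trans. R. Soc. A 357 (1999).
\bibitem{yorke} J.~A.~Yorke, Periods of periodic solutions and the Lipschitz constant, Proc. Amer. Math. Soc. 22 (1969).
\bibitem{motzkin} T.~S.~Motzkin, The arithmetic-geometric inequality, in: Inequalities (O.~Shisha, ed.), Academic Press, 1967.
\end{thebibliography}
\end{document}
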